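# Rényi robustness through log-concave noise: Gaussian guarantees and optimality in every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinot et al. bounded the Rényi robustness of a network that receives Gaussian noise, or exponential family noise with a uniformly continuous log-density. We strengthen their theorem in two ways. First, every log-concave law generates an explicit noise that satisfies the Gaussian bound at any prescribed finite order, with a dimension-free error. Second, we prove a converse for arbitrary norms. For guarantees of Gaussian or Lipschitz type, log-concave additive noise is exactly optimal among all randomizers, including input-dependent ones. For a single order, a single radius and a level $\epsilon\le1$, it is optimal within a factor $O(\log\log d)$. The converse rests on a rearrangement principle: any integrable noise with finite Fisher information can be replaced by a log-concave one so that both the noise and its score decrease in the convex order.

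## 1 Introduction

Adding noise to a layer at inference time is one of the few defenses against adversarial examples that comes with a proof. Suppose that the layer takes values in $\mathbb R^d$ and that an attack moves it by at most $\Delta$. The main theorem of Pinot et al. [1] bounds the Rényi divergence of order $\lambda$ between the attacked and clean outputs by

$$\epsilon=|\theta|\,\omega_t(\Delta)+\omega_k(\Delta)\tag{P1}$$

for exponential family noise with parameter $\theta$ whose statistic $t$ and carrier $k$ have moduli of continuity $\omega_t,\omega_k$. For Gaussian noise of covariance $\Sigma$ it gives

$$\epsilon=\frac{\lambda\Delta^2}{2\sigma_{\min}(\Sigma)}.\tag{P2}$$

The bound (P1) is at best linear in small $\Delta$, does not improve for small $\lambda$, and excludes tails lighter than exponential. The bound (P2) covers only Gaussian noise, which can be needlessly large in a non-Euclidean norm. Neither bound says whether the noise was well chosen. This leaves two questions.

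**Q1:** Which noises satisfy the Gaussian guarantee?

**A1:** Every log-concave law $X$ generates one. A normalized sum of $m$ copies of the series $\sum_jX_j/j$ satisfies (P2) up to a factor that tends to $1$ as $m\to\infty$, uniformly in the law and the dimension (Theorem 1). In every norm, its size is $O(\sqrt m\log\log d)$ times that of $X$.

**Q2:** Can another form of randomization give the same robustness with less noise?

**A2:** It cannot if the guarantee is of Gaussian or Lipschitz type at all radii, whichever norms measure the attack and the noise (Theorem 2). For one order, one radius and $\epsilon\le1$, it gains at most a factor $O(\log\log d)$. When $\lambda\epsilon\le1$, we also express the least possible noise through a covariance problem, with a sharp error term (Theorem 3).

**Outline of the paper:** Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. All proofs are in the supplementary material.

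## 2 Related works

**Provable robustness:** Certificates for noise injection were obtained in [1, 2, 3], and the Gaussian one was made tight in [4]. The works [1, 5] turn Rényi robustness into bounds on the adversarial risk, and these bounds apply unchanged to our noises. Yang et al. [6] certify many non-Gaussian laws and prove lower bounds through cotype. For highly symmetric threat sets, they show that Wulff crystals are the best level sets of given volumes for barely classified inputs. Our results assume no symmetry.

**Optimal noise:** Differential privacy provides $K$-norm mechanisms [7], the optimal one-dimensional staircase [8], and the mean-square optimality of Laplace noise under Lipschitz privacy [9]. Gaussian noise is nearly optimal for unbiased estimation in $\ell_p$, $p\ge2$ [10]. A $\log\log d$ error caused by doubly exponential tails appears for histograms in [11], which anticipates the example of Section 5. We know of no earlier result that gives exact optimality, or optimality within $O(\log\log d)$ at finite Rényi orders, for all pairs of norms.

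**Scores of log-concave vectors:** The closest work to Theorem 1 is that of Brazitikos [12, Theorem 5.1]. It uses geometric averages of copies of a log-concave $X$ to obtain a dimension-free Fisher information bound, arbitrarily close to the Cramér–Rao bound. Our second-moment estimates are variants of that result, and we do not claim them as new. They give no Rényi guarantee by themselves: when $X$ is bounded so is the noise of [12], and its divergences of order $\lambda\ge1$ are infinite. We pass to exponential moments by a directional $L^q$ version of inequalities of Bobkov, Chistyakov and Götze [13] and Bobkov [14].

Our rearrangement principle extends the log-concavity of Schrödinger ground states [15], which concerns a quadratic function of the score and one convex cost. Its proof uses Korevaar's concavity maximum principle [16]. Related constructions are moment measures [17], which prescribe the law of the score, and the coordinate rearrangements of [18].

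## 3 General definitions of robustness and noise magnitude

### 3.1 Robustness and probabilistic mappings

Throughout, $c,C>0$ are universal constants, $|\cdot|$ is the Euclidean norm, and $\ell_d=\log\log(d+15)$. We fix two arbitrary norms on $\mathbb R^d$. The norm $\|\cdot\|_B$ measures perturbations of the layer, and $\|\cdot\|$ measures noise.

The Rényi divergence is $d_{R,\lambda}(P,Q)=\frac1{\lambda-1}\log\int(dP/dQ)^\lambda\,dQ$, with the usual extensions to $\lambda=1$ and $\lambda=\infty$. For a random vector $Z$ we write

$$D_\lambda(Z;v)=d_{R,\lambda}\big(\mathrm{law}(Z+v),\mathrm{law}(Z)\big).$$

**Definition 1 (Robustness [1]).** A probabilistic mapping (Markov kernel) $M$ is $d_{R,\lambda}$-$(\alpha,\epsilon)$ *robust* if $d_{R,\lambda}(M(x+\tau),M(x))\le\epsilon$ for every $x$ and every $\tau$ of norm at most $\alpha$.

Split a network as $g\circ\psi$, where $\psi$ takes values in $\mathbb R^d$, and put $\mathcal N_Z(x)=g(\psi(x)+Z)$. The *sensitivity* $\Delta$ is the supremum of $\|\psi(x)-\psi(x')\|_B$ over inputs at distance at most $\alpha$. By data processing,

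$$\mathcal N_Z\text{ is }d_{R,\lambda}\text{-}(\alpha,\epsilon)\text{ robust with }\ \epsilon=\sup_{\|v\|_B\le\Delta}D_\lambda(Z;v).\tag{1}$$

We compare additive noise with every other way of randomizing the layer.

**Definition 2 (Randomizer).** A *randomizer* is a probabilistic mapping $M$ from $\mathbb R^d$ to $\mathbb R^d$. Its *magnitude* is $\mathrm{mag}(M)=\sup_{x\in\mathbb R^d}\mathbb E_{y\sim M(x)}\|y-x\|$.

Adding $Z$ has magnitude $\mathbb E\|Z\|$. Optimality below always refers to magnitude, and not to accuracy on a particular data set.

### 3.2 On the role of the score

**Definition 3 (Score).** A random vector $Z$ is *regular* if there is a square-integrable function $S_Z$ of $Z$ such that

$$\mathbb E\nabla f(Z)=\mathbb E[S_Zf(Z)]\qquad\text{for all }f\in C_c^\infty(\mathbb R^d).\tag{2}$$

We write $s_v(Z)=\langle S_Z,v\rangle$.

Equivalently, $Z$ has a density $p\in W^{1,1}$ with finite Fisher information, and $S_Z=-\nabla p(Z)/p(Z)$.

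**Proposition 1 (The score controls robustness).** *Let $Z$ be regular and $\Lambda_v(\kappa)=\log\mathbb Ee^{\kappa s_v(Z)}$. For $1\le\lambda<\infty$,*

$$D_\lambda(Z;v)\le\lambda\int_{\lambda-1}^{\lambda}\frac{\Lambda_v(\kappa)}{\kappa^2}\,d\kappa .$$

*Moreover, $D_\infty(Z;v)\le\operatorname{ess\,sup}s_v(Z)$.*

Equality holds for Gaussian noise. This is a form, for translations, of the estimates for flows due to Cruzeiro [19] and to Galaz-Fontes, Gross and Sontz [20].

## 4 Defense mechanisms based on log-concave noise injection

### 4.1 Robustness through log-concave noise injection

A random vector is *log-concave* if it has a density $e^{-u}$ with $u:\mathbb R^d\to(-\infty,\infty]$ convex. Examples are the Gaussian, Laplace and exponential laws, and the uniform law on any convex body.

**Theorem 1 (Every log-concave law ensures the Gaussian guarantee).** *Let $X$ be centered and log-concave with covariance $\Sigma$, and let $X_{kj}$ be independent copies of $X$. For $m\ge1$ put*

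$$Z_m=\frac{\sqrt6}{\pi\sqrt m}\sum_{k=1}^m\sum_{j\ge1}\frac{X_{kj}}j .$$

*Then $Z_m$ is log-concave with covariance $\Sigma$, and $\mathbb E\|Z_m\|\le C\sqrt m\,\ell_d\,\mathbb E\|X\|$ for every norm. If $\lambda\ge1$, $|\Sigma^{-1/2}v|\le\rho$ and $m\ge C\lambda^2\rho^2$, then*

$$D_\lambda(Z_m;v)\le\epsilon:=\frac{\lambda\rho^2}{2}\left(1+\frac Cm+C\Big(\frac{\lambda^2\rho^2}{m}\Big)^{1/3}\right).$$

*In particular, take $\rho^2=\Delta^2/\sigma_{\min}(\Sigma)$, where $\Delta$ is the Euclidean sensitivity. Then $\mathcal N_{Z_m}$ is $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust for such $m$.*

No modulus of continuity is assumed. For Gaussian $X$, every $Z_m$ has the law of $X$, so letting $m\to\infty$ recovers (P2) exactly. An infinite series is needed in general, because a finite sum of bounded vectors has $D_\lambda=\infty$ for all $v\neq0$.

### 4.2 Optimality among all randomizers

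**Proposition 2 (Log-concave rearrangement).** *Let $Y$ be regular with $\mathbb E|Y|<\infty$. There is a regular log-concave $Z$ such that, simultaneously for all convex $V,H:\mathbb R^d\to\mathbb R$,*

$$\mathbb EV(Z)\le\mathbb EV(Y)\qquad\text{and}\qquad\mathbb EH(S_Z)\le\mathbb EH(S_Y).$$

Thus $Z$ is no larger than $Y$ in any norm. Its certificate from Proposition 1 is also no worse, at every order and for every shift. This leads to a converse of the theorem of [1] in which no constant is lost.

**Theorem 2 (Log-concave noise is exactly optimal).** *Let $M$ be a randomizer of finite magnitude that satisfies one of the following for all $x,v\in\mathbb R^d$:*

- **(L)** $d_{R,\infty}(M(x+v),M(x))\le\|v\|_B$;
- **(G)** $d_{R,\lambda}(M(x+v),M(x))\le\frac\lambda2\|v\|_B^2$ *for all* $1\le\lambda<\infty$.

*Then there is a log-concave $Z$ such that $x\mapsto x+Z$ satisfies the same condition and $\mathbb E\|Z\|\le\mathrm{mag}(M)$.*

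Condition (L) is the guarantee (P1) with linear moduli. Condition (G) is the guarantee (P2) with an arbitrary norm. Constants are absorbed into $\|\cdot\|_B$.

### 4.3 Bounds on the noise needed at a given level of robustness

Fix $\Delta>0$ and let $K=\{v:\|v\|_B\le\Delta\}$. Let $R^*(\lambda,\epsilon)$ be the infimum of the magnitudes of all $d_{R,\lambda}$-$(\Delta,\epsilon)$ robust randomizers. Let $R^{\rm lc}(\lambda,\epsilon)$ be the same infimum over log-concave additive noise. Finally, set

$$W=\inf\big\{\mathbb E\|X\|:\ X\text{ centered and log-concave},\ |\mathrm{Cov}(X)^{-1/2}v|\le1\text{ for all }v\in K\big\}.$$

The definition of $W$ involves neither divergences nor smoothness.

**Theorem 3 (Trade-off between noise and robustness).** *Let $\lambda\in[1,\infty]$ and $0<\epsilon\le1$.*

*(i) For $\lambda<\infty$,*

$$R^*\le R^{\rm lc}\le C\big(1+\min(1,\sqrt{\lambda\epsilon})\,\ell_d\big)R^*.$$

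*For $\lambda=\infty$, $R^{\rm lc}\le CR^*$.*

*(ii) If $\lambda\epsilon\le1$, then*

$$c\sqrt{\lambda/\epsilon}\;W\le R^*\le R^{\rm lc}\le C\big(\sqrt{\lambda/\epsilon}+\lambda\ell_d\big)W.$$

When $\lambda\epsilon\le\ell_d^{-2}$, part (ii) determines the least noise up to a universal constant, for every pair of norms.

## 5 Illustration

Take Euclidean perturbations with $\Delta=1$, and measure the noise in the $\ell_\infty$ norm.

**Proposition 3 (Sharpness).** *In this setting $c\le W\le\sqrt3$. For $\lambda\ge2$ and $\lambda\epsilon\le1$, the magnitude needed to reach level $\epsilon$ is as follows.*

| Randomization | Magnitude |
|---|---|
| Any noise certified by (P1) | at least $\frac14\big(\epsilon^{-1}\log(d/2)-1\big)$ |
| Any Gaussian noise | at least $c\sqrt{\lambda\log d/\epsilon}$ |
| The noise of Theorem 3 | at most $C(\sqrt{\lambda/\epsilon}+\lambda\ell_d)$ |
| Any randomizer | at least $c(\sqrt{\lambda/\epsilon}+\lambda\ell_d)$ |

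So the term $\lambda\ell_d$ in Theorem 3(ii) cannot be improved in general. For fixed $\lambda$ and $\epsilon$, the gain over both cases of the theorem of [1] is unbounded in $d$.

## 6 Conclusion and future works

The Gaussian guarantee extends to noise generated by any log-concave law, and log-concave noise is optimal or nearly optimal in every norm. We do not know whether the factor $\ell_d$ is needed in Theorem 3(i), since Proposition 3 proves its necessity only in (ii). The constants are not optimized, and the effect of these noises on trained networks remains to be measured.

# Supplementary Material

## A Notations and definitions

For a real random variable, $\|\cdot\|_q$ denotes the $L^q$ norm. *Isotropic* means centered with identity covariance. Log-concavity is preserved by independent sums and by non-degenerate limits in law.

**External results:** Let $X$ be isotropic and log-concave, and let $G$ be a standard Gaussian vector.

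- **(KLS)** There is a universal $C_P$ such that $\mathrm{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$ for all smooth Lipschitz $f$. This is [21, Theorem 1.1]; see also [22].
- **(GC)** For every norm, $c\,\mathbb E\|G\|/\log(d+1)\le\mathbb E\|X\|\le C\log(d+1)\,\mathbb E\|G\|$. This is [23, Corollary 1.6]. The upper comparison goes back to Eldan and Lehec.

Propositions 1 and 2 and Theorem 2 use neither result.

**Scores:** By approximation, (2) extends to bounded $C^1$ functions with bounded gradient, so $\mathbb ES_Z=0$. If $\mathbb E|Z|^2<\infty$, it also extends to linear functions. An integrable variable $T$ is a *representative* for $Z$ in direction $v$ if $\mathbb E\partial_vf(Z)=\mathbb E[Tf(Z)]$ for all $f\in C_c^\infty$. We use three facts.

**(S1)** If $Z$ has square-integrable representatives in all directions, it is regular. For regular $Z$, every representative satisfies $s_v(Z)=\mathbb E[T\mid Z]$. Hence $\mathbb E\phi(s_v(Z))\le\mathbb E\phi(T)$ for convex $\phi$.

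**(S2)** For an invertible matrix $A$, $s_v(AZ+z)=s_{A^{-1}v}(Z)$. If $Y$ is regular and $Y'$ is independent of $Y$, then $s_v(Y)$ is a representative for $Y+Y'$. By averaging, if the $Y_k$ are independent and regular and $\sum w_k^2=1$, then $\sum w_ks_v(Y_k)$ is a representative for $\sum w_kY_k$.

**(S3)** Suppose $Z_k\to Z$ in law and $\sup_k\mathbb E|S_{Z_k}|^2<\infty$. Then $Z$ is regular, and $\mathbb EH(S_Z)\le\liminf\mathbb EH(S_{Z_k})$ for convex $H\ge0$. Indeed, along a subsequence $(Z_k,S_{Z_k})$ converges in law to some $(Z,T)$. Identity (2) passes to the limit by uniform integrability, and Jensen's inequality and Fatou's lemma conclude.

**Exponential moments:** Let $s$ be centered with $\|s\|_p\le bp$ for all $p\ge1$, so that $\mathbb E|s|^p/p!\le(eb)^p$. If $|\kappa|b\le1/(4e)$, then

$$\log\mathbb Ee^{\kappa s}\le\tfrac12\kappa^2\mathbb Es^2+C|\kappa b|^3
\qquad\text{and}\qquad
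\log\mathbb Ee^{\kappa s}\le\kappa^2\|s\|_4^2.\tag{3}$$

The first bound follows from the power series. The second follows from $e^x\le1+x+\frac12x^2e^{|x|}$, the Cauchy–Schwarz inequality, and $\mathbb Ee^{2|\kappa s|}\le2$.

## B Main proofs

### B.1 Proof of Proposition 1

Fix $h\in C_c^\infty$. For $t\in[0,1)$ put $\kappa=\lambda-t$ and

$$\varphi(t)=\frac1\kappa\log\mathbb Ee^{\kappa h(Z+tv)},\qquad g=\frac{e^{\kappa h(Z+tv)}}{\mathbb Ee^{\kappa h(Z+tv)}}.$$

Differentiate, then apply (2) and the entropy inequality:

$$\varphi'(t)=\frac{\mathbb E[g\,\kappa s_v(Z)]-\mathbb E[g\log g]}{\kappa^2}\le\frac{\Lambda_v(\kappa)}{\kappa^2}.$$

Integrating in $t$ gives

$$\frac1{\lambda-1}\log\mathbb Ee^{(\lambda-1)h(Z+v)}-\frac1\lambda\log\mathbb Ee^{\lambda h(Z)}\le\int_{\lambda-1}^\lambda\frac{\Lambda_v(\kappa)}{\kappa^2}d\kappa,$$

where the first term means $\mathbb Eh(Z+v)$ if $\lambda=1$. The inequality extends to bounded measurable $h$ by approximation. The supremum of its left side is $D_\lambda(Z;v)/\lambda$, by Hölder duality for $\lambda>1$ and by the Donsker–Varadhan formula for $\lambda=1$.

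If $s_v(Z)\le b$, we obtain $D_\lambda\le b\lambda\log\frac\lambda{\lambda-1}$. Letting $\lambda\to\infty$ proves the last claim. ∎

### B.2 Proof of Theorem 1

We use Stein kernels as constructed in [24]. Let $X$ be isotropic and log-concave. By (KLS), the functional $\nabla f\mapsto\mathbb E[\langle X,v\rangle f(X)]$ on gradients of smooth Lipschitz functions has $L^2$ norm at most $\sqrt{C_P}|v|$. The Riesz theorem gives a vector field $\tau_v$ with

$$\mathbb E[\langle X,v\rangle f(X)]=\mathbb E\langle\tau_v(X),\nabla f(X)\rangle,\qquad\mathbb E|\tau_v(X)|^2\le C_P|v|^2.\tag{4}$$

Taking $f$ linear shows that $\mathbb E\tau_v(X)=v$.

**Lemma 1.** *Let $X_j$ be independent copies of an isotropic log-concave vector. If $b_j\ge j^{-2}$ and $\sum b_j^2<\infty$, then $U=\sum b_jX_j$ is regular and $\|s_v(U)\|_2\le C|v|$.*

*Proof.* Let $n=\lceil2C_P\rceil$ and $\eta>0$. With $G$ an independent standard Gaussian vector, put

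$$U_l=\eta G+\sum_{j>ln}b_jX_j,\qquad J_l=\sup_{|v|=1}\mathbb Es_v(U_l)^2 .$$

By (S1) and (S2), $J_l\le\eta^{-2}$. Fix a unit vector $v$. The next sums run over $ln<j\le(l+1)n$. Set $\bar\tau=\frac1n\sum\tau_v(X_j)$ and

$$T=\frac1n\sum\frac{\langle X_j,v\rangle}{b_j}+\langle v-\bar\tau,S_{U_{l+1}}\rangle .$$

Applying (4) to each $X_j$ and (2) to $U_{l+1}$ gives

$$\mathbb E[Tf(U_l)]=\mathbb E\langle\bar\tau,\nabla f(U_l)\rangle+\mathbb E\langle v-\bar\tau,\nabla f(U_l)\rangle=\mathbb E\partial_vf(U_l).$$

The two terms of $T$ are uncorrelated. Also, $v-\bar\tau$ is independent of $U_{l+1}$ and $\mathbb E|v-\bar\tau|^2\le C_P/n\le\frac12$. Hence

$$J_l\le n^3(l+1)^4+\tfrac12J_{l+1}.$$

Since $(J_l)$ is bounded, iteration gives $J_0\le n^3\sum_{l\ge0}2^{-l}(l+1)^4\le C$. Let $\eta\to0$ and use (S3). ∎

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent, regular and log-concave, with $N\ge2$ and $\|s_v(Y_i)\|_q\le b$. Put $Y=\sum Y_i$.*

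*(a) If $2\le q<\infty$, then $\|s_v(Y)\|_{qN}\le4b$.*

*(b) If $q=1$ and $N=4$, then $\|s_v(Y)\|_2\le8b$.*

*Proof.* Assume $v\ne0$. Let $p_i$ be the density of $Y_i$ and $s_i=-\partial_vp_i/p_i$. In the interior of the support define

$$r_i(y)=\frac1{p_i(y)}\min\Big(\int_{-\infty}^0p_i(y+tv)\,dt,\ \int_0^\infty p_i(y+tv)\,dt\Big).$$

Almost everywhere $\partial_v(r_ip_i)=\pm p_i$, so $\partial_vr_i=\pm1+r_is_i$. Log-concavity gives $p_i(y+tv)\le p_i(y)e^{-ts_i(y)}$. Hence $r_i|s_i|\le1$ and $|\partial_vr_i|\le2$.

Put $\bar r=\sum r_i(y_i)$ and write $\partial_vf(\sum y_j)=\sum_i(r_i/\bar r)\,\partial_vf(\sum y_j)$. Take expectations and integrate the $i$-th term by parts in $y_i$ along $v$. There is no boundary term, because $r_ip_i$ vanishes at both ends of the support on each line while $\bar r\ge\sum_{j\ne i}r_j>0$. This yields a representative $T$ for $Y$ with

$$|T|\le\sum_i\Big(\frac1{\bar r}+\frac{2r_i}{\bar r^2}\Big)=\frac{N+2}{\bar r}\le2\prod_ir_i(Y_i)^{-1/N}.\tag{5}$$

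The last step is the arithmetic–geometric mean inequality.

Now condition $Y_i$ on the line in direction $v$ that contains it. For almost every line, the conditional density $g$ in the parameter $t$ is absolutely continuous, and $s_i=-g'/g$. If $F$ is its distribution function, then $1/r_i=g/\min(F,1-F)$.

(a) To the left of the median, $1/r_i\le F(t)^{-1}\int_{-\infty}^t|s_i|\,dF$. The symmetric bound holds to the right. Hardy's inequality in the variable $F$, applied on each half, gives $\|1/r_i(Y_i)\|_q\le\frac q{q-1}b\le2b$. By (5) and independence, $\|T\|_{qN}\le4b$.

(b) Let $\mu=\int|g'|$, so that $g\le\mu/2$ and $\mathbb E\mu\le b$. The conditional mean of $r_i^{-1/2}$ is at most $\sqrt{\mu/2}\cdot2\int_0^{1/2}x^{-1/2}dx=2\sqrt\mu$. By (5), $\mathbb ET^2\le4(2\sqrt b)^4=64b^2$. ∎

**Lemma 3.** *Let $X$ be centered and log-concave with covariance $\Sigma$, and let $\widehat X=\sum_{j\ge1}X_j/j$ for independent copies $X_j$.*

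*(a) $\mathbb E\|\widehat X\|\le C\ell_d\,\mathbb E\|X\|$.*

*(b) $\widehat X$ is regular and $\|s_v(\widehat X)\|_p\le Cp\,|\Sigma^{-1/2}v|$ for all $p\ge1$.*

*(c) If $X$ is regular and $\|s_v(X)\|_q\le b$ with $2\le q<\infty$, then $\|s_v(\widehat X)\|_p\le Cb(1+p/q)$ for all $p\ge1$.*

*Proof.* After a linear change of variables we may assume $\Sigma=I$.

(a) The first $J$ terms contribute at most $(1+\log J)\mathbb E\|X\|$. The remainder is centered and log-concave with covariance $\sigma^2I$, where $\sigma^2\le1/J$. Two applications of (GC) bound its expected norm by $CJ^{-1/2}\log^2(d+1)\,\mathbb E\|X\|$. Take $J=\lceil\log^4(d+15)\rceil$.

(b) For $N\ge2$ and $0\le i<N$, let $Y_i=\sum_{l\ge1}X_{lN+i}/(lN+i)$. The $l$-th weight of $2NY_i$ is at least $1/l$, so Lemma 1 gives $\|s_v(Y_i)\|_2\le CN|v|$. Lemma 2(a) and (S2) give $\|s_v(\widehat X)\|_{2N}\le CN|v|$.

(c) For $j\le N$ we have $\|s_v(X_j/j)\|_q\le Nb$. Lemma 2(a) and (S2) give $\|s_v(\widehat X)\|_{qN}\le4Nb$. Take $N=\max(2,\lceil p/q\rceil)$. ∎

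**Proof of Theorem 1.** The covariance is $\Sigma$ because $\sum j^{-2}=\pi^2/6$. The norm bound follows from Lemma 3(a). For the divergence, assume $\Sigma=I$ and write $Z_n=n^{-1/2}\sum_{k\le n}Y_k$. Here the $Y_k$ are independent copies of the isotropic log-concave vector $\frac{\sqrt6}\pi\widehat X$.

*Step 1: moments.* Let $|v|=1$. Lemma 3(b), (3) and (S2) give $\log\mathbb Ee^{\kappa s_v(Z_n)}\le C\kappa^2$ for $|\kappa|\le c$. Hence $\|s_v(Z_n)\|_p\le Cp$, uniformly in $n$.

*Step 2: variance.* Let $|v|=1$ and $n\ge2$. Let $\tau_v$ be the field (4) for $Y_1$, and set

$$T=\langle Z_n,v\rangle+\frac1{\sqrt n\,(n-1)}\sum_{i\ne k}\langle v-\tau_v(Y_i),S_{Y_k}\rangle.$$

Tested against $f(Z_n)$, the first term gives $\frac1n\sum_i\mathbb E\langle\tau_v(Y_i),\nabla f(Z_n)\rangle$. The second gives $\frac1n\sum_i\mathbb E\langle v-\tau_v(Y_i),\nabla f(Z_n)\rangle$. So $T$ is a representative for $Z_n$.

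Each summand of the double sum is centered in each of its two variables and has second moment at most $C$. The summands are therefore orthogonal to the first term, and to each other unless they have the same unordered pair of indices. Thus

$$\mathbb Es_v(Z_n)^2\le1+C/n.$$

By Step 1 this also holds for $n=1$.

*Step 3: grouping.* Now let $|v|\le\rho$ and $t=\lambda\rho/\sqrt m$. By assumption $t$ is at most a small constant. Put $n=\min(m,\lceil t^{-2/3}\rceil)$, and split the $m$ summands into groups of sizes $n_g\in[n,2n)$. Then $Z_m=\sum_gw_gZ^{(g)}$, where $w_g=\sqrt{n_g/m}$ and the $Z^{(g)}$ are independent with the laws of $Z_{n_g}$.

For $0\le\kappa\le\lambda$ we have $\kappa w_g\rho\le t\sqrt{2n}\le2t^{2/3}$. So (3) applies to every group, and (S2) gives

$$\Lambda_v(\kappa)\le\sum_g\Big[\frac{(\kappa w_g\rho)^2}2\Big(1+\frac Cn\Big)+C(\kappa w_g\rho)^3\Big]\le\frac{\kappa^2\rho^2}2\Big(1+\frac Cm+Ct^{2/3}\Big).$$

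Proposition 1 and (1) finish the proof. ∎

### B.3 Proof of Proposition 2

We first handle one pair $(V,H)$ by solving an elliptic equation. A fixed-point argument then handles all pairs at once.

Let $\mathcal C$ be the class of smooth nonnegative convex functions whose derivatives of each order $\ge1$ are bounded.

**Lemma 4.** *Let $\eta>0$, and let $V\in\mathcal C$ satisfy $V(x)\ge\eta|x|$. Let $H(\xi)=a|\xi|^2+H_0(\xi)$ with $a\ge\eta$ and $H_0\in\mathcal C$. Put $\Psi(\xi)=\langle\xi,\nabla H(\xi)\rangle-H(\xi)$. The equation*

$$\eta u-\operatorname{div}\big(\nabla H(\nabla u)\big)+\Psi(\nabla u)=V\tag{6}$$

*has a unique $C^2$ solution on $\mathbb R^d$ for which $\nabla u$, $\nabla^2u$ and $\eta u-V$ are bounded. This solution is convex. If $Z$ has density proportional to $e^{-u}$, then every regular integrable $Y$ satisfies*

$$\mathbb EV(Z)+\mathbb EH(S_Z)\le\mathbb EV(Y)+\mathbb EH(S_Y)+\eta d.\tag{7}$$

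*Proof.* Write $A=\nabla^2H$. This matrix is bounded, Lipschitz and at least $2\eta I$. The divergence term in (6) equals $\operatorname{tr}(A(\nabla u)\nabla^2u)$. Let $b$ be the Lipschitz constant of $V$.

*A priori bounds.* First replace $V$ by any smooth periodic $b$-Lipschitz function, and let $u$ be a periodic classical solution.

At a maximum of $u(\cdot+h)-u$, the two gradients agree and the Hessians are ordered. Equation (6) then gives $\eta\max(u(\cdot+h)-u)\le b|h|$. Hence $|\nabla u|\le b/\eta$.

Integrating (6) against translates of a fixed bump function shows that $\eta u-V$ has bounded local averages. Being $2b$-Lipschitz, it is bounded.

Thus $F=\eta u-V+\Psi(\nabla u)$ is bounded, and $\partial_ku$ is a bounded weak solution of $\operatorname{div}(A(\nabla u)\nabla\partial_ku)=\partial_kF$. The De Giorgi–Nash estimate [25, Theorem 8.24] bounds $\nabla u$ in $C^\gamma$ on unit balls, for some $\gamma\in(0,1)$. The Schauder estimate [25, Theorem 6.2], applied to $u-u(x_0)$, then bounds $\nabla^2u$ in $C^\gamma$ near each $x_0$.

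These bounds depend only on $d,\eta,b$ and on bounds for $H(0),\nabla H(0),\nabla^2H,\nabla^3H$. They do not depend on the period.

*Existence.* On the torus, consider (6) with right side $tV$ for $t\in[0,1]$. At $t=0$ a constant solves it. The linearized operator is uniformly elliptic with zeroth-order coefficient $\eta>0$. By the maximum principle and the Fredholm alternative, it is invertible from $C^{2,\gamma}$ to $C^\gamma$. The set of solvable $t$ is therefore open, and it is closed by the a priori bounds.

For the original $V$, use the periodic functions $V(\chi_R(x_1),\dots,\chi_R(x_d))$. Here $\chi_R$ is smooth, periodic, $1$-Lipschitz, and equal to the identity on $[-R,R]$. As $R\to\infty$, the Arzelà–Ascoli theorem gives a solution of (6) with the same bounds.

*Uniqueness and convexity.* Every $C^2$ function $\Gamma$ that is bounded above admits a sequence of points along which

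$$\Gamma\to\sup\Gamma,\qquad\nabla\Gamma\to0,\qquad\nabla^2\Gamma\preceq o(1)I.\tag{8}$$

To see this, maximize $\Gamma-\delta|\cdot|^2$ and let $\delta\to0$.

The difference of two solutions is bounded. Applying (8) to it and using (6) shows that its supremum is at most $0$. This proves uniqueness.

Next put $z=(x+y)/2$ and $\Gamma(x,y)=2u(z)-u(x)-u(y)$. This function is bounded above, because $V$ is convex and $u-V/\eta$ is bounded. Along (8), both $\nabla u(x)-\nabla u(z)$ and $\nabla u(y)-\nabla u(z)$ tend to $0$. Testing $\nabla^2\Gamma$ on vectors $(h,h)$ gives

$$Q:=2\nabla^2u(z)-\nabla^2u(x)-\nabla^2u(y)\preceq o(1)I .$$

Since the gradients and Hessians are bounded, (6) yields

$$\eta\Gamma=2V(z)-V(x)-V(y)+\operatorname{tr}\big(A(\nabla u(z))Q\big)+o(1)\le o(1).$$

So $\Gamma\le0$, and $u$ is convex.

*Proof of (7).* The function $u(x)-|x|$ is bounded below. Hence $Z$ is well defined, $S_Z=\nabla u(Z)$, and $u$ attains its minimum at some $z_0$. By convexity of $H$,

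$$H(S_Y)\ge\langle\nabla H(\nabla u(Y)),S_Y\rangle-\Psi(\nabla u(Y)),$$

with equality when $Y=Z$. Take expectations and use (2) and (6):

$$\mathbb EV(Y)+\mathbb EH(S_Y)\ge\eta\,\mathbb Eu(Y)\ge\eta\,u(z_0),\qquad\mathbb EV(Z)+\mathbb EH(S_Z)=\eta\,\mathbb Eu(Z).$$

Finally, convexity of $u$ gives $\mathbb Eu(Z)-u(z_0)\le\mathbb E\langle\nabla u(Z),Z-z_0\rangle=d$. ∎

**Proof of Proposition 2.** Let $f_1,f_2,\ldots\in\mathcal C$ enumerate the mollifications, at rational scales, of the functions $\max(0,a_1,\dots,a_r)$, where the $a_i$ are affine with rational coefficients. Fix $k$ and put $\eta=1/k$. Let $\Phi_1,\dots,\Phi_{2k+2}$ be the functionals

$$\Phi_1(Z)=\mathbb E\sqrt{1+|Z|^2},\qquad\Phi_2(Z)=\mathbb E|S_Z|^2,\qquad\mathbb Ef_j(Z),\quad\mathbb Ef_j(S_Z)\quad(j\le k).$$

For a probability vector $\pi$, the functional $\sum\pi_i\Phi_i+\eta(\Phi_1+\Phi_2)$ has the form treated in Lemma 4. Let $u_\pi$ and $Z_\pi$ be the corresponding solution and log-concave vector. Define

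$$\eta'=\eta\big(d+\Phi_1(Y)+\Phi_2(Y)\big),\qquad e_i(\pi)=\Phi_i(Z_\pi)-\Phi_i(Y)-\eta'.$$

By (7), $\sum_i\pi_ie_i(\pi)\le0$ for every $\pi$.

The a priori bounds of Lemma 4 are uniform in $\pi$. Together with uniqueness, they show that $u_\pi$ depends continuously on $\pi$ in $C^1_{\rm loc}$. They also give a uniform upper bound on $|\nabla u_\pi|$ and a uniform lower bound on $u_\pi(x)-|x|$. By dominated convergence, each $e_i$ is continuous.

Let $e_i^+$ denote positive parts. By Brouwer's theorem, the map

$$\pi\mapsto\frac{\pi+e^+(\pi)}{1+\sum_ie_i^+(\pi)}$$

has a fixed point, at which $e^+=\pi\sum_ie_i^+$. If $e^+\ne0$ there, then $\sum\pi_ie_i=\sum(e_i^+)^2/\sum e_i^+>0$, a contradiction. So there is a log-concave $Z^{(k)}$ with $\Phi_i(Z^{(k)})\le\Phi_i(Y)+\eta'$ for all $i$.

The bound on $\Phi_1$ makes this sequence tight. Let $Z$ be a subsequential limit. By the bound on $\Phi_2$ and (S3), $Z$ is regular. It therefore has a density and is log-concave. Fatou's lemma and (S3) give both required inequalities for every $f_j$.

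They extend to maxima of finitely many affine functions: truncate from below, add a constant, and approximate by some $f_j$ within $\delta(1+|x|)$. Every convex function is an increasing limit of such maxima, so monotone convergence concludes. ∎

### B.4 Proof of Theorem 2

The next lemma is the classical Hunt–Stein averaging argument; compare [8].

**Lemma 5.** *For every randomizer $M$ of finite magnitude there is a random vector $Y$ with $\mathbb E\|Y\|\le\mathrm{mag}(M)$ and*

$$D_\lambda(Y;v)\le\sup_xd_{R,\lambda}(M(x+v),M(x))\qquad\text{for all }v\text{ and all }\lambda\in[1,\infty].$$

*Proof.* Let $w$ be the probability density proportional to $e^{-\eta|x|}$. Consider the two laws

$$Q=w(x)\,dx\,M(x)(dy),\qquad P=w(x+v)\,dx\,M(x+v)(dy).$$

Let $Y_\eta$ have the law of $y-x$ under $Q$, so that $\mathbb E\|Y_\eta\|\le\mathrm{mag}(M)$. Under $P$, the vector $y-x$ has the law of $Y_\eta+v$. Since $w(x+v)\le e^{\eta|v|}w(x)$, data processing gives

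$$D_\lambda(Y_\eta;v)\le d_{R,\lambda}(P,Q)\le\eta|v|+\sup_xd_{R,\lambda}(M(x+v),M(x)).$$

The family $(Y_\eta)$ is tight. Take a limit point as $\eta\to0$, and use the weak lower semicontinuity of Rényi divergences [26]. ∎

**Proof of Theorem 2.** Take $Y$ from Lemma 5 and fix $v$. Let $L_t$ be the density of the law of $Y+tv$ with respect to that of $Y$, evaluated at $Y$. Put $T_t=(L_t-1)/t$.

Under (L), $|\log L_t|\le t\|v\|_B$. Under (G), $\mathbb E(L_t-1)^2\le e^{t^2\|v\|_B^2}-1$. In both cases $T_t$ is bounded in $L^2$ as $t\downarrow0$. Moreover,

$$\mathbb E[T_tf(Y)]=\frac{\mathbb Ef(Y+tv)-\mathbb Ef(Y)}t\longrightarrow\mathbb E\partial_vf(Y).$$

So $Y$ is regular, and $T_t\to s_v(Y)$ weakly in $L^2$. Let $Z$ be given by Proposition 2. Then $\mathbb E\|Z\|\le\mathrm{mag}(M)$.

*Case (L).* The weak limit satisfies $s_v(Y)\le\|v\|_B$. Taking $H(\xi)=(\langle\xi,v\rangle-\|v\|_B)_+$ gives $s_v(Z)\le\|v\|_B$. Proposition 1 yields (L).

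*Case (G).* For each real $x$, $(1+tx)_+^{1/t}$ increases to $e^x$ as $t\downarrow0$. For $t\le t_0<1$, condition (G) at order $1/t$ therefore gives

$$\mathbb E(1+t_0T_t)_+^{1/t_0}\le\mathbb EL_t^{1/t}\le e^{\|v\|_B^2/2}.$$

The left side is a convex lower semicontinuous functional of $T_t\in L^2$, so the bound passes to the weak limit. Letting $t_0\to0$ gives $\mathbb Ee^{s_v(Y)}\le e^{\|v\|_B^2/2}$ for every $v$.

By Proposition 2, the same holds for $Z$. Applied to $\kappa v$, it gives $\Lambda_v(\kappa)\le\kappa^2\|v\|_B^2/2$. Proposition 1 yields (G). ∎

### B.5 Proof of Theorem 3

Robustness at a single radius does not bound the score. The next lemma restores such a bound at a constant cost in magnitude.

**Lemma 6.** *There is a universal $q_0\ge5$ with the following property. Let $Y$ be integrable with $D_\lambda(Y;v)\le\epsilon\le1$ for all $v\in K$. Then there is a centered, regular, log-concave $X$ with $\mathbb E\|X\|\le C\,\mathbb E\|Y\|$ such that, for all $v\in K$:*

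*(a) $\|s_v(X)\|_1\le C\sqrt{\epsilon/\lambda}$ if $\lambda\epsilon\le q_0$;*

*(b) $\|s_v(X)\|_{\lambda\epsilon}\le C\epsilon$ if $q_0<\lambda\epsilon\le\infty$.*

*Proof.* Let $L=L_v$ be the density of the law of $Y+v$ with respect to that of $Y$, evaluated at $Y$. Set $a=e^{-6}$ and $\beta=e^{-10}/2$. Put $(q,\delta)=(1,C\sqrt{\epsilon/\lambda})$ in case (a), and $(q,\delta)=(\lambda\epsilon,C\epsilon)$ in case (b). We first show that

$$\|L_v-1\|_q\le\delta,\qquad\|1-aL_v\|_q\le1-2\beta\qquad(v\in K).\tag{9}$$

*Case (a).* For $\lambda<2$, the first bound follows from Pinsker's inequality. For $\lambda\ge2$, use

$$L^\lambda\ge1+\lambda(L-1)+\tfrac12\lambda(\lambda-1)(L-1)_+^2 .$$

Since $\mathbb EL^\lambda-1\le e^{(\lambda-1)\epsilon}-1\le C(\lambda-1)\epsilon$, we get $\mathbb E(L-1)_+^2\le C\epsilon/\lambda$. The first bound follows because $\|L-1\|_1=2\mathbb E(L-1)_+$.

Next, $\mathbb E[L\log_+L]\le1+1/e$, so $\mathbb E(aL-1)_+\le a\,\mathbb E[L\mathbf 1_{L>e^6}]\le a/4$. Therefore

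$$\|1-aL\|_1=1-a+2\mathbb E(aL-1)_+\le1-a/2\le1-2\beta.$$

*Case (b).* If $\lambda=\infty$, then $|\log L|\le\epsilon$ and (9) is immediate. Otherwise $2\le q\le\lambda$. The hypothesis for $v$ and $-v$ bounds both $\mathbb EL^\lambda$ and $\mathbb EL^{1-\lambda}$ by $e^{(\lambda-1)\epsilon}$. Hence

$$\|L\|_\lambda\le e,\qquad\mathbb P(|\log L|>\epsilon+t)\le2e^{-\lambda t/2},\qquad\mathbb P(L<e^{-3})\le e^{-q}.$$

If $\epsilon>\frac12$, then $\|L-1\|_q\le1+e\le C\epsilon$. If $\epsilon\le\frac12$, then $2q\le\lambda$ and

$$\|L-1\|_q\le\|\log L\|_{2q}\,\|1+L\|_{2q}\le C(\epsilon+q/\lambda)\le C\epsilon .$$

For the second bound, split according to $L<e^{-3}$, $e^{-3}\le L\le1/a$ and $L>1/a$. This gives

$$\|1-aL\|_q^q\le e^{-q}+(1-e^{-9})^q+(ae)^q\le3(1-e^{-9})^q .$$

Choose $q_0$ so that $3^{1/q_0}(1-e^{-9})\le1-2\beta$. This proves (9).

*Smoothing.* Let $Y'$ be regular and independent of $Y$, and put $\bar L=\int_0^1L_{tv}\,dt$. Then

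$$\mathbb E[\bar L\,\partial_vf(Y+Y')]=\int_0^1\mathbb E\partial_vf(Y+tv+Y')\,dt=\mathbb E[(L_v-1)f(Y+Y')].$$

So $a(L_v-1)+(1-a\bar L)\,s_v(Y')$ is a representative for $Y+Y'$. By (9) and independence,

$$\|s_v(Y+Y')\|_q\le\delta+(1-2\beta)\|s_v(Y')\|_q .$$

Let $U_0$ have independent Laplace coordinates, so that its score is bounded. Define $U_k=Y_k+(1-\beta)U_{k-1}$, using fresh copies $Y_k$ of $Y$. The numbers $A_k=\sup_{v\in K}\|s_v(U_k)\|_q$ satisfy

$$A_k\le\delta+\frac{1-2\beta}{1-\beta}A_{k-1}\le\delta+(1-\beta)A_{k-1}.$$

For large $k$ we thus have $A_k\le2\delta/\beta$. Since $\mathbb E\|Y\|>0$, we also have $\mathbb E\|U_k\|\le2\mathbb E\|Y\|/\beta$ for large $k$. Apply Proposition 2 to $U_k$ and subtract the mean. Centering keeps the score and at most doubles the magnitude. ∎

**Proof of Theorem 3.** The inequality $R^*\le R^{\rm lc}$ is trivial. By Lemma 5, $R^*$ is the infimum of $\mathbb E\|Y\|$ over all $Y$ with $D_\lambda(Y;v)\le\epsilon$ on $K$. Fix such a $Y$ with finite mean.

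*Lower bound for $\lambda\epsilon\le q_0$.* Let $X$ be the sum of four independent copies of the vector from Lemma 6(a), and let $\Sigma$ be its covariance. By Lemma 2(b), $\|s_v(X)\|_2\le t:=C\sqrt{\epsilon/\lambda}$ on $K$.

Apply the Cauchy–Schwarz inequality to $\langle\theta,v\rangle=\mathbb E[\langle\theta,X\rangle s_v(X)]$ with $\theta=\Sigma^{-1}v$. This gives $|\Sigma^{-1/2}v|\le t$. Thus $tX$ is admissible in the definition of $W$, and $W\le Ct\,\mathbb E\|Y\|$. Hence $R^*\ge c\sqrt{\lambda/\epsilon}\,W$.

*Upper bound for $\lambda<\infty$.* Let $X$ be admissible for $W$. Let $U,U'$ be copies of $\sum_jX_j/j^2$, with $U,U',\widehat X$ independent. For a large universal constant $A$, put

$$Z=A\sqrt{\lambda/\epsilon}\,(U+U')+A\lambda\widehat X .$$

This vector is log-concave. By Lemma 3(a), $\mathbb E\|Z\|\le C(\sqrt{\lambda/\epsilon}+\lambda\ell_d)\,\mathbb E\|X\|$.

Let $v\in K$. Lemmas 1 and 2(a), applied to the first summand, give $\|s_v(Z)\|_4\le\sqrt{\epsilon/\lambda}$. Lemma 3(b), applied to the second, gives $\|s_v(Z)\|_p\le p/(4e\lambda)$. By (3), $\Lambda_v(\kappa)\le\kappa^2\epsilon/\lambda$ for $0\le\kappa\le\lambda$. Proposition 1 gives $D_\lambda(Z;v)\le\epsilon$.

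These two bounds prove (ii). They also prove (i) for $\lambda\epsilon\le q_0$.

*Part (i) for $q=\lambda\epsilon>q_0$.* Take $X$ from Lemma 6(b), and let $A$ be a large universal constant. If $\lambda=\infty$, then $AX$ is robust by Proposition 1, and its magnitude is at most $C\,\mathbb E\|Y\|$.

Otherwise put $Z=A\widehat X$, so that $\mathbb E\|Z\|\le C\ell_d\,\mathbb E\|Y\|$. Lemma 3(c) gives $\lambda\|s_v(Z)\|_p\le(q+p)/8$ on $K$. Using $x^p/p!\le e^x$ with $x=(q+p)/4$, we obtain

$$\mathbb Ee^{\lambda s_v(Z)}\le\sum_{p\ge0}2^{-p}e^{(q+p)/4}\le3e^{q/4}\le e^{q/2}.$$

By convexity, $\Lambda_v(\kappa)\le\kappa\epsilon/2$ on $[0,\lambda]$. Since $\lambda\ge2$, Proposition 1 gives $D_\lambda(Z;v)\le\frac\epsilon2\lambda\log\frac\lambda{\lambda-1}\le\epsilon$. ∎

### B.6 Proof of Proposition 3

The uniform law on $[-\sqrt3,\sqrt3]^d$ shows that $W\le\sqrt3$. The first coordinate of any admissible $X$ is centered and log-concave with variance at least $1$. Its first absolute moment is therefore at least $c$, so $W\ge c$. The third row of the table now follows from Theorem 3(ii).

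A Gaussian noise reaching level $\epsilon$ has covariance at least $\frac\lambda{2\epsilon}I$. Jensen's inequality and $\mathbb E\max_i|G_i|\ge c\sqrt{\log d}$ give the second row.

For the last row, Lemma 5 reduces the problem to a robust additive noise $Y$ of magnitude $R$. Let $Q=[-2R,2R]^d$, so that $\mathbb P(Y\in Q)\ge\frac12$, and let $k=\lfloor4R\rfloor+1$. The $d$ sets $Q+ke_i$ are disjoint, so one of them has probability at most $1/d$. For that $i$, put $a_j=-\log\mathbb P(Y\in Q+je_i)$.

Let $\gamma=\lambda/(\lambda-1)$. Hölder's inequality gives $\mathbb P(Y+e_i\in E)\le(e^\epsilon\,\mathbb P(Y\in E))^{1/\gamma}$ for every Borel set $E$. Hence $a_{j+1}\le\gamma a_j+\epsilon$, and

$$\log d\le a_k\le\gamma^k\big(\log2+(\lambda-1)\epsilon\big)\le2e^{k/(\lambda-1)}.$$

For $d\ge2$ this gives $4R+1\ge(\lambda-1)\log(\frac12\log d)$. Theorem 3(ii) also gives $R\ge c\sqrt{\lambda/\epsilon}\ge c\lambda$. Together these bounds prove the last row.

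Finally, (P1) does not depend on $\lambda$, so a noise that it certifies has $D_\infty\le\epsilon$. The same recursion then holds with $\gamma=1$. It gives $\log d\le\log2+(4R+1)\epsilon$, which is the first row. ∎
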